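\documentclass[reqno]{amsart}
\usepackage{amssymb,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\Ha}{{\mathcal H^1}}
\newcommand{\RL}{\mathcal R}
\newcommand{\WW}{\mathcal W}
\newcommand{\DD}{\mathcal D}
\newcommand{\Fi}{\mathcal F^{-1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title[Comparison of real order loss functions]{Real order total variation: comparison of loss functions and the planar Ornstein problem for Riemann--Liouville derivatives}
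\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A real order loss function is the $L^1$ norm of a family of fractional derivatives. We study when one such loss controls another of the same non-integer order, for scalar functions. The operators allowed are finite sums of directional Riemann--Liouville (R-L) derivatives of ordinary partial derivatives, and of multipliers with real analytic homogeneous symbol. In dimension two we give a necessary and sufficient condition, with no ellipticity or constant rank hypothesis. In every dimension $N\ge2$ we show that the total variation along a finite set $V$ of directions controls a further direction $w$ exactly when both $w$ and $-w$ lie in the convex cone generated by $V$. Hence, at non-integer orders, the total variation along the coordinate directions is not rotation invariant, even up to a constant, while one additional direction makes it equivalent to a Hardy--Sobolev norm.
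\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The restoration of a medical image from a corrupted acquisition $u_\eta$ is usually approached in one of two ways. Variational methods, such as the ROF model \cite{ROF}, minimize an energy like $\norm{u-u_\eta}_{L^2}^2+\alpha TV(u)$. Learning schemes fit the parameters $\omega$ of a reconstruction map $\mathcal N_\omega$ to finitely many pairs $(u_c,u_\eta)$ of clean and corrupted images, by minimizing
\[
\sum_{(u_c,u_\eta)}\mathcal L\big(\mathcal N_\omega(u_\eta)-u_c\big).
\]
In order to retain thin structures such as vessels, Liu, Lu and He \cite{LLH} take as \emph{loss function} $\mathcal L$ the real order total variation $TV^r$ on $Q=(0,1)^N$, and they study its lower semi-continuity and compactness.

Their functional uses left-sided R-L derivatives along the coordinate axes. Other authors use central derivatives \cite{ZC}, one-sided differences along eight directions \cite{PZY}, or the Riesz fractional gradient \cite{CS}. At order one such choices give equivalent semi-norms, because a directional derivative is a linear combination of partial derivatives. At non-integer orders this identity is lost. If training makes one of these losses small, which of the others must be small? In particular, since a vessel may run in any direction, is the loss stable under rotations of the image?

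In this paper we answer these questions. Throughout, $r=k+s$, where $k\ge0$ is an integer and $s\in(0,1)$. We identify a Fourier multiplier with its symbol, write $|D|^t$ for the multiplier $|\xi|^t$, and denote by $\norm\cdot_1$ the norm of $L^1(\R^N)$.

\begin{define}\label{def_TV}
Let $u\in C_c^\infty(\R^N)$.
\begin{enumerate}[1.]
\item The R-L derivative along a unit vector $v$ is
\[
\partial_v^su(x):=\frac1{\Gamma(1-s)}\int_0^\infty\frac{v\cdot\nabla u(x-tv)}{t^s}\,dt .
\]
Its symbol is $(iv\cdot\xi)^s$, where $(it)^s:=|t|^se^{i\pi s\operatorname{sgn}(t)/2}$.
\item For a finite non-empty set $V$ of unit vectors, we put
\[
TV^r_V(u):=\sum_{v\in V}\norm{\partial_v^s\nabla^ku}_1 .
\]
We denote by $W(V)$ the linear space of those $w\in\R^N$ for which both $w$ and $-w$ are non-negative linear combinations of elements of $V$.
\end{enumerate}
\end{define}

The functional of \cite{LLH} corresponds to $V=\{e_1,\dots,e_N\}$, for which $W(V)=\{0\}$. The next class contains all the variants mentioned above.

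\begin{define}\label{def_class}
We denote by $\RL^r(\R^N)$ the class of operators, acting on scalar functions, whose symbol takes values in some $\CC^\ell$ and has the form
\begin{equation}\label{class}
g(\xi)+\sum_vp_v(i\xi)\,(iv\cdot\xi)^s .
\end{equation}
The sum runs over finitely many distinct unit vectors, and each $p_v$ is a homogeneous polynomial of degree $k$ with coefficients in $\R^\ell$. The function $g$ is real analytic on $\R^N\setminus\{0\}$, positively homogeneous of degree $r$, and satisfies $g(-\xi)=\overline{g(\xi)}$. For $A,B\in\RL^r(\R^N)$, we write $B\prec A$ if there is a constant $C$ such that
\[
\norm{Bu}_1\le C\norm{Au}_1\qquad\text{for all real }u\in C_c^\infty(\R^N).
\]
\end{define}

Two classical theorems on such inequalities point in opposite directions. For homogeneous differential operators of the same order, Ornstein \cite{O} proved that the inequality holds only when $B=LA$ for a constant matrix $L$. See \cite{CFM,KK} for proofs by rank-one convexity, \cite{BP} for homogeneous multipliers on $W^{k,1}$, and \cite{KSW} for anisotropic homogeneities. On the other hand, let $H$ be a smooth vector symbol, homogeneous of degree zero, such that
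\begin{equation}\label{J}
H(\xi)\text{ and }H(-\xi)\text{ are linearly independent over $\CC$, for every }\xi\ne0.\tag{J}
\end{equation}
Uchiyama \cite{U} proved that $\norm{Hf}_1$ is then equivalent to the norm of the Hardy space $\Ha$, so that $H$ controls every smooth homogeneous multiplier of degree zero. Janson \cite{J} had shown that \eqref{J} is necessary for this equivalence.

R-L operators fall under neither theorem. They are non-local, and their symbols are only H\"older continuous. Condition \eqref{J} may hold in some sectors and fail in others, and the components that satisfy it may all vanish on a subspace. Our first main result settles every case in the plane.

\begin{theorem}[see Theorem \ref{thm_plane}]\label{intro_plane}
Let $A,B\in\RL^r(\R^2)$. Then $B\prec A$ if and only if there is a constant real matrix $L$ for which one of the following holds.
\begin{enumerate}[1.]
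\item $B=LA$.
\item There are a constant real matrix $P$ and a real homogeneous polynomial $p\ne0$ such that
\[
H(\xi):=\frac{PA(\xi)}{p(i\xi)}\qquad\text{and}\qquad G(\xi):=\frac{B(\xi)-LA(\xi)}{p(i\xi)}
\]
extend continuously to $\R^2\setminus\{0\}$, and $H$ satisfies \eqref{J}.
\end{enumerate}
\end{theorem}

For the total variations of Definition \ref{def_TV} we obtain the answer in all dimensions.

\begin{theorem}[see Theorem \ref{thm_dir}]\label{intro_dir}
Let $N\ge2$, and let $V,V'$ be finite non-empty sets of unit vectors. Then $TV^r_{V'}\le C\,TV^r_V$ on $C_c^\infty(\R^N)$, for some $C$, if and only if $V'\subset V\cup W(V)$.
\end{theorem}

Thus a fractional derivative in a new direction is controlled only when it can be recovered from a Hardy space estimate on the slices parallel to $W(V)$. The size of the symbols does not predict this. For $V=\{e_1,-e_1,e_2\}$, the symbol $(i\xi_1+i\xi_2)^s-(i\xi_2)^s$ is bounded by $C|\xi_1|^s$, and the pair $((i\xi_1)^s,(-i\xi_1)^s)$ satisfies \eqref{J} wherever it does not vanish. Nevertheless, $TV^s_V$ does not control the diagonal derivative.

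By Theorem \ref{intro_dir}, $TV^r_V$ is rotation invariant up to constants exactly when $W(V)=\R^N$. This needs at least $N+1$ directions, and it is achieved by adding $-(1,\dots,1)/\sqrt N$ to the coordinate directions. Since the order is itself a parameter to be learned, we also give constants that stay bounded as $s\nearrow1$.

\begin{theorem}[see Theorem \ref{thm_uniform}]
Let $W(V)=\R^N$ and $s_0\in(0,1)$. For $s\in[s_0,1)$ and $u\in C_c^\infty(\R^N)$, the loss $TV^r_V(u)$ is equivalent to the rotation invariant quantity
\[
\norm{|D|^{s-1}\nabla^{k+1}u}_1+(1-s)\norm{|D|^ru}_\Ha ,
\]
with constants depending only on $V$, $k$ and $s_0$.
\end{theorem}

We also determine all losses in $\RL^r(\R^N)$, $N\ge2$, that are rotation invariant up to constants (Theorem \ref{thm_iso}), and we draw the consequences on the cube (Corollary \ref{cor_cube}). We do not classify the inequalities for a general $A$ when $N\ge3$. Nor do we treat vector-valued images, or products of fractional derivatives in different directions.

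The main tool for the necessary conditions is Proposition \ref{prop_conc}. It shows that an $L^1$ inequality survives when certain new amplitudes are allowed on a half-space of frequencies. Its whole-space case is a counterpart of the recession argument of Kirchheim and Kristensen \cite{KK}. The half-space case is what deals with degenerate symbols. The proof uses separation of frequencies as in \cite{B2}, and weights of Riesz product type, which were applied to Ornstein's theorem in \cite{KW}. For the sufficient conditions we extend Uchiyama's theorem to non-smooth symbols, by a short argument modelled on the martingale estimates of Janson \cite{J} and Bourgain \cite{B1}.

Section \ref{sec_pre} collects the facts on fractional derivatives and Hardy spaces that we need. Section \ref{sec_hardy} proves the Hardy space estimates. Section \ref{sec_comp} proves the classification and its consequences.

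\section{Preliminary results on fractional order derivatives and Hardy spaces}\label{sec_pre}

In Sections \ref{sec_pre} and \ref{sec_hardy} the dimension $N=1$ is allowed. We write $\hat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$, and $\Fi$ for the inverse transform. For a convolution kernel $h$ and $j\in\mathbb Z$, we put $h_j(x):=2^{-jN}h(2^{-j}x)$. We denote by $\gamma$ the standard Gaussian density, and we fix a radial function $\psi$ with
\[
0\le\hat\psi\in C_c^\infty(\{1/2<|\xi|<2\}),\qquad\sum_{j\in\mathbb Z}\hat\psi(2^j\xi)=1\quad\text{for }\xi\ne0.
\]

\begin{define}
Fix $\e\in(0,s)$.
\begin{enumerate}[1.]
\item $L^1_\e$ is the convolution algebra $L^1(\R^N,(1+|x|)^\e dx)$.
\item $\WW$ is the set of functions $m$ on $\R^N\setminus\{0\}$ such that $\Fi(\theta m)\in L^1_\e$ for every $\theta\in C_c^\infty(\R^N\setminus\{0\})$.
\item $\Ha$ is the Hardy space, with norm $\norm f_\Ha:=\norm f_1+\norm{\nabla|D|^{-1}f}_1$.
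\item $\DD\subset\Ha$ is the space of real $f\in L^1$ such that $\hat f$ has compact support in $\R^N\setminus\{0\}$.
\end{enumerate}
\end{define}

\begin{remark}\label{rem_basic}
We shall use the following facts.
\begin{enumerate}[1.]
\item $\WW$ is an algebra which contains the smooth functions and is closed under conjugation. Membership in $\WW$ is a local property.
\item For a Schwartz function $\vp$, Marchaud's formula \cite[\S5]{SKM} reads
\[
\partial_v^s\vp=\frac1{c_s}\int_0^\infty\big[\vp-2\vp(\cdot-tv)+\vp(\cdot-2tv)\big]\frac{dt}{t^{1+s}},\qquad c_s:=\int_0^\infty\frac{(1-e^{-t})^2}{t^{1+s}}\,dt .
\]
It represents the multiplier $(iv\cdot\xi)^s$ for all $0<s<2$. The bracket has $L^1_\e$ norm at most $C\min\{t^2,t^\e\}$. Hence all symbols \eqref{class} have components in $\WW$. Moreover, $s\mapsto\partial_v^s|D|^{-s}\psi$ is a real analytic map from $(\e,2)$ to $L^1_\e$.
\item Let $A\in\RL^r(\R^N)$ and $u\in W^{k+1,1}(\R^N)$. By item 2 and scaling,
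\[
\norm{A(\psi_j*u)}_\Ha\le C2^{-jr}\norm{\psi_j*u}_1\le C2^{-jr}\min\{1,2^{j(k+1)}\}\norm u_{W^{k+1,1}} .
\]
Thus $Au=\sum_jA(\psi_j*u)$ in $\Ha$, and $A$ is bounded from $W^{k+1,1}$ to $\Ha$. Consequently, an inequality between $L^1$ or $\Ha$ norms of such operators, valid for real functions in one of the classes $C_c^\infty$, $\DD$, $W^{k+1,1}$, is valid in the other two with the same constant.
\end{enumerate}
\end{remark}

We recall two standard results.

\begin{theorem}\label{thm_cited}
The following hold, with $C$ depending only on $N$.
\begin{enumerate}[1.]
\item \cite[Chapter III]{St} Every $f\in\Ha$ can be written as $\sum\lambda_ia_i$, with $\sum|\lambda_i|\le C\norm f_\Ha$. Here each $a_i$ is an atom: it has integral zero, is supported in a ball, and is bounded by the inverse of the volume of that ball.
\item \cite[Sections 1.6.3 and 5.2.4]{T} Let $f^j\in L^1$ be finitely many functions, with Fourier transforms supported in $\{2^{-j-1}\le|\xi|\le2^{-j+1}\}$. Then
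\[
\Big\|\sum_jf^j\Big\|_\Ha\le C\Big\|\Big(\sum_j|f^j|^2\Big)^{1/2}\Big\|_1 .
\]
\end{enumerate}
\end{theorem}

Fix $\chi$ with $\hat\chi\in C_c^\infty(\R^N)$ and $\hat\chi=1$ near $0$. Given $\xi_0\in\R^N$, put $\chi^\delta(x):=\delta^N\chi(\delta x)e^{i\xi_0\cdot x}$. For $h\in L^1_\e$, dominated convergence gives
\begin{equation}\label{freeze}
\int(1+\delta|x|)^\e\,\big|h*\chi^\delta-\hat h(\xi_0)\chi^\delta\big|\,dx\le\int|h(y)|\norm{\chi(\cdot-\delta y)-\chi}_{L^1_\e}dy\longrightarrow0
\end{equation}
as $\delta\to0$. This yields a version of Wiener's lemma with a common majorant.

\begin{lemma}\label{lem_wiener}
Let $m_1,\dots,m_n\in\WW$, $\theta\in C_c^\infty(\R^N\setminus\{0\})$ and $c>0$. There is $K\in L^1_\e$ such that $|\Fi(\theta/m)|\le K$ a.e., for every $m=\sum\alpha_im_i$ with $|\alpha_i|\le1$ and $|m|\ge c$ on $\supp\theta$. In particular, $1/m\in\WW$ whenever $m\in\WW$ has no zeros.
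\end{lemma}

\begin{proof}
Choose $h^i\in L^1_\e$ whose Fourier transform equals $m_i$ on $\supp\theta$. Fix $\xi_0\in\supp\theta$, and put
\[
K^\delta:=c^{-1}\sum_i\big|h^i*\chi^\delta-m_i(\xi_0)\chi^\delta\big| .
\]
By \eqref{freeze}, for small $\delta$ this function has norm less than $1$ in the convolution algebra $L^1((1+\delta|x|)^\e dx)$, which coincides with $L^1_\e$ as a set. Let $U$ be a neighborhood of $\xi_0$ on which the Fourier transform of $\chi^\delta$ equals $1$. On $U\cap\supp\theta$ we have $m=m(\xi_0)(1+\hat h)$, for some $h$ with $|h|\le K^\delta$. For $\theta'\in C_c^\infty(U)$, the Neumann series gives
\[
|\Fi(\theta'\theta/m)|\le c^{-1}\sum_{l\ge0}|\Fi(\theta'\theta)|*(K^\delta)^{*l}\in L^1_\e .
\]
Neither $U$ nor this majorant depends on $m$. A finite partition of unity concludes the proof.
\end{proof}

\begin{lemma}\label{lem_H1}
The following assertions hold.
\begin{enumerate}[1.]
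\item If $m\in\WW$ and $m(2\xi)=m(\xi)$, then $m$ is bounded on $\Ha$, with norm at most $C\|\Fi(m\hat\psi)\|_{L^1_\e}$.
\item If $\mu,\Phi\in L^1_\e\cap W^{1,1}$ are probability densities, then $\norm{\sup_j\mu_j*|\Phi_j*f|}_1\le C\norm f_\Ha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a$ be an atom for the ball $\{|x|\le\rho\}$. For $h\in L^1_\e\cap W^{1,1}$ we have
\begin{equation}\label{atom}
\norm{h_j*a}_1\le2^{-j}\rho\norm{\nabla h}_1,\qquad\int_{|x|>2\rho}|h_j|*|a|\,dx\le(2^j/\rho)^\e\norm h_{L^1_\e}.
\end{equation}

For Assertion 1, take $h=\Fi(m\hat\psi)$. Then $ma=\sum_jh_j*a$, and $\norm{\nabla h}_1+\norm m_\infty\le C\norm h_1$. On $\{|x|>2\rho\}$ we sum the first bound in \eqref{atom} over $2^j\ge\rho$, and the second over $2^j<\rho$. On $\{|x|\le2\rho\}$ we use the $L^2$ bound and H\"older's inequality. By Theorem \ref{thm_cited}, $m$ maps $\Ha$ to $L^1$. The same applies to $m\,\xi_i/|\xi|$, which proves the assertion.

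For Assertion 2, on $\{|x|>2\rho\}$ we bound the supremum by the sum. We use the first bound in \eqref{atom} with $h=\Phi$ when $2^j\ge\rho$, and the second with $h=\mu*\Phi$ otherwise. On $\{|x|\le2\rho\}$ it suffices that $f\mapsto\sup_j\mu_j*|f|$ and $f\mapsto\sup_j\Phi_j*|f|$ be bounded on $L^2$. We have
\[
\sup_j\mu_j*|f|\le\sup_j\gamma_j*|f|+\Big(\sum_j\big|(\mu_j-\gamma_j)*|f|\big|^2\Big)^{1/2},
\]
and $|\hat\mu-\hat\gamma|\le C\min\{|\xi|^\e,|\xi|^{-1}\}$. So this follows from the Hardy--Littlewood and Plancherel theorems, and likewise for $\Phi$.
\end{proof}

We conclude with a transference lemma in the manner of de Leeuw \cite{dL}. A \emph{trigonometric polynomial} is a finite sum $\sum z_\xi e^{i\xi\cdot x}$, with arbitrary frequencies $\xi\in\R^N$. Multipliers act on it term by term. We denote by $M$ the mean value of an almost periodic function, that is, the limit of its averages over large cubes.

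\begin{lemma}\label{lem_transfer}
If $A,B\in\RL^r(\R^N)$ and $B\prec A$, then there is $C_0$ such that
\begin{equation}\label{mean}
M|Bu|\le C_0\,M|Au|
\end{equation}
for every complex trigonometric polynomial $u$ without constant term.
\end{lemma}

\begin{proof}
By Remark \ref{rem_basic}, and by taking real and imaginary parts, an $L^1$ inequality holds for complex Schwartz functions. Apply it to $u^\delta(x)=\delta^N\chi(\delta x)u(x)$. By \eqref{freeze}, $\norm{Au^\delta-\delta^N\chi(\delta\,\cdot)Au}_1\to0$ as $\delta\to0$. Hence $\norm{Au^\delta}_1\to\norm\chi_1M|Au|$, and the same holds for $B$.
\end{proof}

\section{The total variation along a positively spanning set of directions}\label{sec_hardy}

The main result of this section is the following.

\begin{theorem}\label{thm_uniform}
Let $W(V)=\R^N$ and $s_0\in(0,1)$. There is $C=C(V,k,s_0)$ such that, for all $s\in[s_0,1)$ and $u\in C_c^\infty(\R^N)$,
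\[
C^{-1}TV^r_V(u)\le\norm{|D|^{s-1}\nabla^{k+1}u}_1+(1-s)\norm{|D|^ru}_\Ha\le C\,TV^r_V(u).
\]
\end{theorem}

\subsection{A Hardy space estimate for non-smooth symbols}

For smooth $H$, the next proposition is Uchiyama's theorem \cite{U}.

\begin{proposition}\label{prop_U}
Let $H$ be a $\CC^\ell$-valued symbol with components in $\WW$, positively homogeneous of degree zero, with $H(-\xi)=\overline{H(\xi)}$. If $H$ satisfies \eqref{J}, then
\[
\norm f_\Ha\le C\norm{Hf}_1\qquad\text{for all }f\in\DD .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a pointwise estimate.} For a unit vector $e\in\R^\ell$, let $\pi_e:=I-e\otimes e$. If $\pi_eH(\xi)=0$, then both $H(\xi)$ and $H(-\xi)$ lie in $\CC e$, against \eqref{J}. By compactness, $|\pi_eH(\xi)|\ge c>0$ for all $e$ and $\xi$. Define vector kernels $\kappa^e$ by
\[
\widehat{\kappa^e}:=\frac{\hat\psi}{\hat\gamma}\,\frac{\overline{\pi_eH}}{|\pi_eH|^2},\qquad\text{so that}\qquad\hat\psi=\hat\gamma\,\widehat{\kappa^e}\cdot\pi_eH .
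\]
The function $|\pi_eH|^2$ is a combination of the products $H_i\overline{H_l}$, with coefficients bounded by $1$. By Lemma \ref{lem_wiener}, all the kernels $\kappa^e$ have a common majorant $K\in L^1_\e$, which we may take even. Put
\[
\mu:=\frac23\gamma+\frac1{3\norm K_1}\,\gamma*K .
\]
This is an even probability density in $L^1_\e\cap W^{1,1}$, with $\hat\mu>0$ and $|\gamma*\kappa^e|\le C\mu$.

Let $f\in\DD$. The function $F:=Hf$ is $\R^\ell$-valued, bounded and continuous. By the homogeneity of $H$, we have $|\psi_j*f|\le C\mu_j*|\pi_eF|$ at every point, for all $j$ and $e$. Moreover,
\[
|\pi_eF|^2=|F|^2-(e\cdot F)^2\le2|F|\,(|F|-e\cdot F).
\]
Given $x$ and $j$, choose $e$ with $e\cdot(\mu_j*F)(x)=|(\mu_j*F)(x)|$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{gap}
|\psi_j*f|^2\le C\,(\mu_j*|F|)\,\big(\mu_j*|F|-|\mu_j*F|\big).
\end{equation}

\emph{Step 2: summation over the scales.} Let $\Phi$ be the density of $\sum_{i\ge1}2^{-i}Z_i$, where the $Z_i$ are independent random vectors with density $\mu$. The series converges because $\sum_i\EE|2^{-i}Z_i|^\e<\infty$. We have
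\[
\Phi\in L^1_\e\cap W^{1,1},\qquad\Phi_{j+1}=\mu_j*\Phi_j,\qquad\hat\Phi(\xi)=\prod_{i\ge1}\hat\mu(2^{-i}\xi)>0,
\]
where the product is positive since $|1-\hat\mu(\xi)|\le C|\xi|^\e$. Put
\[
F^*:=\sup_j\mu_j*|\Phi_j*F|,\qquad\Delta^j:=\mu_j*|\Phi_j*F|-|\Phi_{j+1}*F|\ge0 .
\]
Since $\int\Delta^j=\norm{\Phi_j*F}_1-\norm{\Phi_{j+1}*F}_1$, we have $\sum_j\int\Delta^j\le\norm F_1$. Applying \eqref{gap} to $\Phi_j*f$ gives $|\psi_j*\Phi_j*f|^2\le CF^*\Delta^j$. Hence
\begin{equation}\label{square}
\Big\|\Big(\sum_j|\psi_j*\Phi_j*f|^2\Big)^{1/2}\Big\|_1\le C\norm{F^*}_1^{1/2}\norm F_1^{1/2}.
\end{equation}

\emph{Step 3: conclusion.} By Lemma \ref{lem_H1}, $\norm{F^*}_1\le C\norm F_\Ha\le C\norm f_\Ha$. The symbol $m(\xi):=\sum_j\hat\psi(2^j\xi)\hat\Phi(2^j\xi)$ is positive, belongs to $\WW$, and satisfies $m(2\xi)=m(\xi)$. By Lemmas \ref{lem_wiener} and \ref{lem_H1}, $1/m$ is bounded on $\Ha$. Therefore Theorem \ref{thm_cited} and \eqref{square} give
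\[
\norm f_\Ha\le C\Big\|\sum_j\psi_j*\Phi_j*f\Big\|_\Ha\le C\norm f_\Ha^{1/2}\norm F_1^{1/2}.
\]
As $\norm f_\Ha$ is finite, the proof is complete.
\end{proof}

\subsection{Uniformity with respect to the order}

\begin{proof}[Proof of Theorem \ref{thm_uniform}]
We first take $k=0$, and we fix $\e<s_0$. By Remark \ref{rem_basic} we may assume $u\in\DD$. Put $f:=|D|^su$ and
\[
a_v^s(\xi):=\frac{(iv\cdot\xi)^s}{|\xi|^s},\qquad b_v^s:=\frac{a_v^s-a_v^1}{1-s},
\]
with $b_v^1$ defined as the limit. By Remark \ref{rem_basic} and Lemma \ref{lem_H1}, $a_v^s$ and $b_v^s$ are operators on $\Ha$ that depend continuously, in norm, on $s\in[s_0,1]$.

Since $-\sum_{v\in V}v$ is a non-negative combination of $V$, there are $\lambda_v>0$ with $\sum\lambda_vv=0$. Put
\[
b^s:=\sum_v\lambda_vb_v^s,\qquad H^s:=\big((a_v^s)_{v\in V},\,b^s\big).
\]
Then $(1-s)b^s=\sum\lambda_va_v^s$. We claim that $H^s$ satisfies \eqref{J} for every $s\in[s_0,1]$. Equivalently, $H^s(\xi)$ is never a complex multiple of a real vector.

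Given $\xi\ne0$, there are $v^\pm\in V$ with $\pm v^\pm\cdot\xi>0$. For $s<1$, the quotient of the corresponding components has argument $\pi s$, so it is not real. For $s=1$, the component $a^1_{v^+}(\xi)$ is imaginary and non-zero, while
\[
\operatorname{Re}b^1(\xi)=\lim_{s\to1}\frac{\cos(\pi s/2)}{1-s}\sum_v\lambda_v\frac{|v\cdot\xi|^s}{|\xi|^s}=\frac\pi2\sum_v\lambda_v\frac{|v\cdot\xi|}{|\xi|}>0 .
\]
This proves the claim.

By Proposition \ref{prop_U}, $\norm\vp_\Ha\le C_s\norm{H^s\vp}_1$ for $\vp\in\DD$. By norm continuity, the same inequality holds with constant $2C_s$ for all nearby orders. By compactness, one constant serves for all $s\in[s_0,1]$. Multiplying by $1-s$, we obtain
\[
(1-s)\norm f_\Ha\le C\sum_v\norm{a_v^sf}_1=C\,TV^s_V(u).
\]
We also have $\norm{a_v^sf-a_v^1f}_1\le C(1-s)\norm f_\Ha$. Since $V$ spans $\R^N$, the sum $\sum_v\norm{a_v^1f}_1$ is equivalent to $\norm{|D|^{s-1}\nabla u}_1$. Both inequalities of the theorem follow.

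For $k\ge1$, we apply the case $k=0$ to each $\partial^\alpha u$ with $|\alpha|=k$. It remains to note that $\sum_{|\alpha|=k}\norm{|D|^s\partial^\alpha u}_\Ha$ is equivalent to $\norm{|D|^ru}_\Ha$, because the Riesz transforms are bounded on $\Ha$.
\end{proof}

\section{Comparison of real order loss functions}\label{sec_comp}

\subsection{Concentration on a half-space of frequencies}

Let $O\subset\R^N\setminus\{0\}$ be an open cone with $O=-O$. We write the points of $\CC^\ell\times\CC^{\ell'}$ as $z=(a,b)$. For a fixed $C_0>0$, we put $\Theta(z):=C_0|a|-|b|$.

\begin{define}
Let $\Omega(\xi)$, $\xi\in O$, be complex linear subspaces of $\CC^\ell\times\CC^{\ell'}$. An \emph{$\Omega$-polynomial} is a finite sum $\sum z_\xi e^{i\xi\cdot x}$ with $\xi\in O$ and $z_\xi\in\Omega(\xi)$. We say that $\Omega$ is \emph{admissible} if:
\begin{enumerate}[1.]
\item $\Omega(\lambda\xi)=\Omega(\xi)$ for $\lambda>0$;
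\item $\xi\mapsto\dist(z,\Omega(\xi))$ is upper semi-continuous on $O$, for every $z$;
\item $M\Theta(X)\ge0$ for every $\Omega$-polynomial $X$.
\end{enumerate}
\end{define}

For example, \eqref{mean} implies that the family $\CC\,(A(\xi),B(\xi))$ is admissible. The next proposition enlarges an admissible family without changing $C_0$.

\begin{proposition}\label{prop_conc}
Let $\Omega$ be admissible. Suppose that the vector $z$ and the set $\Pi$ satisfy one of the following conditions.
\begin{enumerate}[(a)]
\item $\Pi=\R^N$, and there are $\zeta_n\in O$ with $\dist(z,\Omega(\zeta_n))+\dist(z,\Omega(-\zeta_n))\to0$.
\item $\Pi=\{\xi:\eta\cdot\xi>0\}$ with $\eta\neq0$, and there is $\zeta\ne0$ orthogonal to $\eta$ with this property: for every $\xi\in\Pi$, we have $\xi+t\zeta\in O$ for large $|t|$, and $\dist(z,\Omega(\xi+t\zeta))\to0$ as $t\to\pm\infty$.
\end{enumerate}
Then the family $\Omega'$, equal to $\Omega+\CC z$ on $O\cap\Pi$ and to $\Omega$ elsewhere, is admissible.
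\end{proposition}

\begin{proof}
Properties 1 and 2 are inherited by $\Omega'$, since $\Pi$ is an open cone. An $\Omega'$-polynomial has the form $X=X^0+\tau z$, where $X^0$ is an $\Omega$-polynomial and $\tau$ is a scalar trigonometric polynomial with frequencies in $O\cap\Pi$. In particular, $M\tau=0$. We must show that $M\Theta(X)\ge0$. We shall superpose $J$ copies of $X^0=X-\tau z$, so that the copies of $X$ are almost disjoint, while the copies of $\tau z$ share one small set and partly cancel there.

\emph{Step 1: laws.} The law of a trigonometric polynomial $Y$ is the compactly supported probability measure $\vp\mapsto M\vp(Y)$. For two trigonometric polynomials $Y$ and $Y'$,
\begin{equation}\label{indep}
\operatorname{law}\big(Y,Y'(\Lambda\,\cdot)\big)\to\operatorname{law}(Y)\otimes\operatorname{law}(Y')\qquad\text{as }\Lambda\to+\infty .
\end{equation}
Indeed, by the Stone--Weierstrass theorem it suffices to test with monomials. For frequencies in fixed finite sets and large $\Lambda$, the equality $\xi+\Lambda\xi'=0$ forces $\xi=\xi'=0$, so the means factor. Since the supports stay bounded, \eqref{indep} holds in the $1$-Wasserstein distance.

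Put $Z:=\R^N$ in case (a), and $Z:=\R\zeta$ in case (b). Thus $\Pi+Z=\Pi$. Consider the triples $(\nu,\sigma,Y)$ of trigonometric polynomials such that $\nu$ is scalar with frequencies in $Z$, $\sigma$ is scalar with frequencies in $\Pi$, and $Y-\sigma z$ is an $\Omega$-polynomial. Let $\mathcal Y$ be the closure of the set of their laws in the $1$-Wasserstein distance. As $\Theta$ is Lipschitz, every random triple with law in $\mathcal Y$ satisfies
\begin{equation}\label{law_ineq}
\EE\,\Theta(Y-\sigma z)\ge0 .
\end{equation}

\emph{Step 2: two operations.} We claim that $\mathcal Y$ is stable under
\begin{align}
(\nu,\sigma,Y)&\longmapsto(\nu,\ \sigma+\nu\tau',\ Y+\nu X'),\label{op1}\\
(\nu,\sigma,Y)&\longmapsto(\rho\nu,\ \rho\sigma,\ Y).\label{op2}
\end{align}
Here $(\tau',X')$ has the law of $(\tau,X)$, and $\rho$ is a bounded real random variable with $\EE\rho=1$. Both are independent of $(\nu,\sigma,Y)$. Both operations are continuous with respect to the law of the triple, and \eqref{op2} is also continuous with respect to $\rho\in L^1$. We may therefore assume that $(\nu,\sigma,Y)$ is a triple of trigonometric polynomials as above, and that $\rho$ is a trigonometric polynomial on the circle with mean $1$.

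For \eqref{op1}, the function $\nu(x)X^0(\Lambda x)$ is a fixed finite combination of terms $z_\xi e^{i(\omega+\Lambda\xi)\cdot x}$, with $\xi\in O$ and $z_\xi\in\Omega(\xi)$. For large $\Lambda$ these frequencies lie in $O$, and $\dist(z_\xi,\Omega(\omega+\Lambda\xi))\to0$ by Properties 1 and 2. So this function differs from an $\Omega$-polynomial by an error that tends to zero uniformly. After adding such an error to its last entry,
\[
\big(\nu,\ \sigma+\nu\,\tau(\Lambda\,\cdot),\ Y+\nu\,X(\Lambda\,\cdot)\big)
\]
is again one of our triples. We conclude by \eqref{indep}.

For \eqref{op2}, put $\rho^\Lambda(x):=\rho(\Lambda\zeta\cdot x)$, where $\zeta=\zeta_n$ in case (a). The function $(\rho^\Lambda-1)\sigma z$ is a fixed finite combination of terms $ze^{i(\xi+j\Lambda\zeta)\cdot x}$, with $\xi\in\Pi$ and $j\in\mathbb Z\setminus\{0\}$. For large $\Lambda$ these frequencies lie in $O$. In case (b), $\dist(z,\Omega(\xi+j\Lambda\zeta))\to0$ by assumption. In case (a), Properties 1 and 2 give the same conclusion when we let first $\Lambda\to\infty$ and then $n\to\infty$. Now
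\[
Y-\rho^\Lambda\sigma z=(Y-\sigma z)-(\rho^\Lambda-1)\sigma z .
\]
Hence $(\rho^\Lambda\nu,\rho^\Lambda\sigma,Y)$ is one of our triples, up to a uniformly small change of $Y$. We conclude again by \eqref{indep}.

\emph{Step 3: iteration.} Fix $J\ge1$ and $\delta\in(0,1)$. For $1\le j\le J$, let $(\tau_j,X_j)$ have the law of $(\tau,X)$, and let $\rho_j$ equal $1/\delta$ with probability $\delta$ and $0$ otherwise. Take all these independent, and put $\nu_0:=1$ and $\nu_j:=\rho_1\cdots\rho_j$. Starting from $(1,0,0)$, we apply \eqref{op1} followed by \eqref{op2}, $J$ times. The result is $(\nu_J,\sigma,Y)$, with
\[
\sigma=\nu_J\sum_{j=1}^J\tau_j,\qquad Y=\sum_{j=1}^J\nu_{j-1}X_j .
\]
By independence, $\EE|\sigma|=\EE|\sum_j\tau_j|\le(J\,M|\tau|^2)^{1/2}$.

Let $j^*$ be the largest $j\le J$ with $\nu_{j-1}\ne0$. The event $\{j^*=j\}$ has probability $\delta^{j-1}(1+O(\delta))$, and it is independent of $X_j$. On this event $Y=\delta^{1-j}(X_j+O(\delta))$, because $X$ is bounded. Since $\Theta$ is positively homogeneous of degree one, $\EE\,\Theta(Y)\to J\,M\Theta(X)$ as $\delta\to0$. By \eqref{law_ineq},
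\[
J\,M\Theta(X)\ge-(C_0+1)\,|z|\,(J\,M|\tau|^2)^{1/2}.
\]
We divide by $J$ and let $J\to\infty$.
\end{proof}

\begin{lemma}\label{lem_graph}
Let $\Omega$ be admissible, and let $z^\pm=(a,b^\pm)$ have the same first component. If $\dist(z^\pm,\Omega(\pm\zeta_n))\to0$ for some $\zeta_n\in O$, then $b^+=b^-$.
\end{lemma}

\begin{proof}
Let $\vp=\vp_++\vp_-$ be a trigonometric polynomial on the circle with mean zero, split into positive and negative frequencies. The function $z^+\vp_+(\zeta_n\cdot x)+z^-\vp_-(\zeta_n\cdot x)$ differs from an $\Omega$-polynomial by an error that tends to zero uniformly. Hence, with norms taken on the circle,
\[
\norm{(b^+-b^-)\vp_++b^-\vp}_{L^1}\le C_0|a|\norm\vp_{L^1}.
\]
The Riesz projection $\vp\mapsto\vp_+$ is unbounded on $L^1$, so $b^+=b^-$.
\end{proof}

\subsection{Classification in dimension two}

\begin{theorem}\label{thm_plane}
For $A,B\in\RL^r(\R^2)$, the following are equivalent.
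\begin{enumerate}[(i)]
\item $B\prec A$.
\item Inequality \eqref{mean} holds for some $C_0$.
\item One of the two alternatives of Theorem \ref{intro_plane} holds.
\end{enumerate}
\end{theorem}

We first describe a symbol $S\in\RL^r(\R^2)$ near a line through the origin. Let $\zeta,\eta$ be an orthonormal basis. In \eqref{class}, the terms with $v=\pm\eta$ add up to $\sum_{j=0}^kd_j\lambda^{k-j}t^{s+j}$ at the point $\lambda\zeta+t\eta$, for $t>0$ and all $\lambda\in\R$. The remaining terms are analytic near $\pm\zeta$. Using $S(-\xi)=\overline{S(\xi)}$, we obtain for small $t>0$ the convergent expansions
\begin{equation}\label{exp}
\begin{aligned}
S(\zeta+t\eta)&=\sum_{n\ge0}c_nt^n+\sum_{j=0}^kd_jt^{s+j},\\
S(-\zeta+t\eta)&=\sum_{n\ge0}(-1)^n\bar c_nt^n+\sum_{j=0}^k(-1)^{k-j}d_jt^{s+j},\\
S(\zeta-t\eta)&=\sum_{n\ge0}(-1)^nc_nt^n+\sum_{j=0}^k(-1)^{k-j}\bar d_jt^{s+j}.
\end{aligned}
\end{equation}
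In each line the exponents are distinct. Up to sign, each $c_n$ occurs on both sides of the ray through $\zeta$, whereas each $d_j$ occurs at both ends of the half-plane $\{\eta\cdot\xi>0\}$.

\begin{proof}[Proof of Theorem \ref{thm_plane}]
Lemma \ref{lem_transfer} shows that (i) implies (ii).

We next show that (iii) implies (i). Only the second alternative needs a proof. Given $\zeta$, let $n$ be the order of vanishing of $t\mapsto p(\zeta+t\eta)$ at $0$. Since $H$ and $G$ are bounded near $\zeta$, the expansions \eqref{exp} of $(PA,B-LA)$ contain no exponent smaller than $n$. So, near the ray through $\zeta$, the symbols $H$ and $G$ are combinations of $1$ and $(\pm i\eta\cdot\xi)^s$ with smooth coefficients. Hence their components lie in $\WW$. They are homogeneous of degree $q:=r-\deg p$. For $u\in\DD$, put $f:=|D|^qp(\nabla)u\in\DD$. We apply Lemma \ref{lem_H1} to $|\xi|^{-q}G$ and Proposition \ref{prop_U} to $|\xi|^{-q}H$, and obtain
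\[
\norm{Bu-LAu}_1\le C\norm f_\Ha\le C\norm{PAu}_1 .
\]
By Remark \ref{rem_basic}, this gives (i).

It remains to show that (ii) implies (iii). Put $S:=(A,B)$.

\emph{Step 1: a maximal admissible family.} Let $\Sigma$ be a finite set of at least two lines through the origin, containing $v^\perp$ for every direction $v$ that occurs in $S$. Let $O$ be the complement of their union, and $\mathcal P$ the set of open half-planes bounded by these lines. Given subspaces $E_\Pi\subset\CC^\ell\times\CC^{\ell'}$, $\Pi\in\mathcal P$, with $E_{-\Pi}=\overline{E_\Pi}$, we put
\[
E(\xi):=\sum_{\Pi\ni\xi}E_\Pi\quad(\xi\ne0),\qquad\Omega(\xi):=\CC S(\xi)+E(\xi)\quad(\xi\in O).
\]
The bar denotes complex conjugation, and $\Omega(-\xi)=\overline{\Omega(\xi)}$. By (ii), $\Omega$ is admissible when all the $E_\Pi$ are zero. We fix a choice for which $\Omega$ is admissible and $\sum\dim E_\Pi$ is maximal. Put
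\[
E_0:=\bigcap_\Pi E_\Pi,\qquad E:=\sum_\Pi E_\Pi .
\]
Then $E_0\subset E(\xi)$ for all $\xi\ne0$, and $E=E(\xi)+E(-\xi)$ for $\xi\in O$.

If $(z,\Pi)$ satisfies one of the conditions of Proposition \ref{prop_conc}, then so does $(\bar z,-\Pi)$, and these conditions persist when $\Omega$ is enlarged. We may thus apply the proposition twice. By maximality,
\begin{equation}\label{sat}
\text{(a) implies }z\in E_0,\qquad\text{(b) with $\Pi\in\mathcal P$ implies }z\in E_\Pi .
\end{equation}

By Lemma \ref{lem_graph}, the space $E=E(\xi)+E(-\xi)$ contains no vector $(0,b)$ with $b\ne0$. It is also invariant under conjugation. Hence $E=\{(a,La):a\in E'\}$, for a real matrix $L$ and a subspace $E'=\overline{E'}$. Let $P$ be the orthogonal projection onto $(E')^\perp$, which is a real matrix. The map
\[
T(a,b):=(Pa,\ b-La)
\]
has kernel $E$.

\emph{Step 2: the leading term at a ray.} Fix an orthonormal basis $\zeta,\eta$, and put $\Pi:=\{\eta\cdot\xi>0\}$. If $\Pi\notin\mathcal P$, then all the $d_j$ in \eqref{exp} vanish, and we set $E_{\pm\Pi}:=\{0\}$. For small $t>0$,
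\begin{equation}\label{near}
E(\pm\zeta+t\eta)=E(\pm\zeta)+E_\Pi,\qquad E(\zeta-t\eta)=E(\zeta)+E_{-\Pi}.
\end{equation}
Call $c_n$ \emph{absorbed} if $c_n\in E(\zeta)$, and call $d_j$ \emph{absorbed} if $d_j\in E_\Pi$. By \eqref{near}, in each line of \eqref{exp} the term coming from an absorbed coefficient lies in the space $E(\cdot)$ at the point in question. If all coefficients are absorbed, then $TS=0$ near $\zeta$.

Otherwise, consider the non-absorbed coefficient with the smallest exponent. Suppose it is $d_j$. In the first two lines of \eqref{exp}, subtract the terms with smaller exponent and divide by $t^{s+j}$. This shows that $\dist(d_j,\Omega(\pm\zeta+t\eta))\to0$ as $t\searrow0$. Since $N=2$, by homogeneity this is condition (b). Then \eqref{sat} gives $d_j\in E_\Pi$, a contradiction.

So the coefficient is some $c:=c_n\notin E(\zeta)$, and
\begin{equation}\label{lead}
TS(\zeta+t\eta)=t^n\big(Tc+o(1)\big)\qquad\text{as $t\to0$ from either side.}
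\end{equation}

\emph{Step 3: the leading term satisfies \eqref{J}.} Write $Tc=(h,h')$. We claim that $h$ and $\bar h$ are linearly independent. Put
\[
\Omega_\pm:=\CC c+E(\zeta)+E_{\pm\Pi}.
\]
By the first and third lines of \eqref{exp}, every $z\in\Omega_\pm$ satisfies $\dist(z,\Omega(\zeta\pm t\eta))\to0$ as $t\searrow0$. By conjugation, every $z\in\overline{\Omega_\pm}$ has the same property at the opposite frequencies. Hence \eqref{sat} and Lemma \ref{lem_graph} give
\begin{gather}
\Omega_\pm\cap\overline{\Omega_\pm}\subset E_0,\label{cap}\\
(0,b)\in\Omega_++\overline{\Omega_+}=\CC c+\CC\bar c+E\quad\Longrightarrow\quad b=0 .\label{graph}
\end{gather}

Suppose that $h$ and $\bar h$ are dependent. After conjugating the relation if necessary, $h+\beta\bar h=0$ for some $\beta\in\CC$. Then $c+\beta\bar c=(a,b)$ with $a\in E'$. Subtracting $(a,La)\in E$ and using \eqref{graph}, we find $b=La$, that is, $c+\beta\bar c\in E$. By \eqref{near}, we can write $c+\beta\bar c=z_1+\bar z_2$ with $z_1,z_2\in E(\zeta)+E_\Pi$. Then
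\[
c-z_1=\bar z_2-\beta\bar c\in\Omega_+\cap\overline{\Omega_+}\subset E_0\subset E(\zeta).
\]
Therefore $c=z_3+z_4$, with $z_3\in E(\zeta)$ and $z_4\in E_\Pi$. Now $z_4=c-z_3\in\Omega_-$, and also $z_4\in\overline{E_{-\Pi}}\subset\overline{\Omega_-}$. By \eqref{cap}, $z_4\in E_0$. This gives $c\in E(\zeta)$, a contradiction, and the claim is proved.

\emph{Step 4: conclusion.} By Steps 2 and 3, each point $\zeta$ of the unit circle is of one of two kinds. Either $TS$ vanishes near $\zeta$, or \eqref{lead} holds with $Tc\ne0$, and then $TS$ has no zeros on a punctured arc around $\zeta$. Both kinds form open sets, so only one kind occurs. If it is the first, then $B=LA$.

If it is the second, the exponent $n=n(\zeta)=n(-\zeta)$ is non-zero for only finitely many pairs $\pm\zeta$. Let $p(\xi):=\prod(\eta\cdot\xi)^{n(\zeta)}$, with one factor for each such pair. By \eqref{lead}, $(H,G)=TS/p(i\xi)$ extends continuously. The vector $H(\zeta)$ is a non-zero multiple of $h$, and $H(-\zeta)=\overline{H(\zeta)}$. By Step 3, $H$ satisfies \eqref{J}.
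\end{proof}

\begin{remark}
If $A\in\RL^r(\R^2)$ has only two components, the second alternative cannot occur. Indeed, $H$ would take values in the complexification of a real plane, and $i\det(H(\xi),H(-\xi))$ would be a real, odd, continuous function without zeros on the circle. Hence, for $N=2$ and $0<r<1$, the losses given by the left-sided, right-sided and central coordinate derivatives, and by the Riesz gradient $\nabla|D|^{s-1}$, are pairwise incomparable.
\end{remark}

\subsection{Total variation along an arbitrary finite set of directions}

The next theorem contains Theorem \ref{intro_dir}, which is the case $B=(\partial_w^s\nabla^k)_{w\in V'}$.

\begin{theorem}\label{thm_dir}
Let $N\ge2$, let $V$ be a finite non-empty set of unit vectors, and put $W:=W(V)$. Let $B\in\RL^r(\R^N)$ have symbol $g(\xi)+\sum_wp_w(i\xi)(iw\cdot\xi)^s$. Consider the existence of a constant $C$ such that
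\begin{equation}\label{dir}
\norm{Bu}_1\le C\,TV^r_V(u)\qquad\text{for all }u\in C_c^\infty(\R^N).
\end{equation}
\begin{enumerate}[1.]
\item If $W=\R^N$, then \eqref{dir} holds.
\item If $W\ne\R^N$, then \eqref{dir} holds if and only if $g=0$ and $p_w=0$ for all $w\notin V\cup W$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem_H1}, $\norm{Bu}_1\le C\norm{|D|^ru}_\Ha$. So Assertion 1 follows from Theorem \ref{thm_uniform}.

Let $W\ne\R^N$. Let $V^*$ be the finite set of directions outside $W$ that belong to $V$ or occur in $B$. By the bipolar theorem, the convex cone $\{\zeta:v\cdot\zeta\ge0\text{ for all }v\in V\}$ spans $W^\perp$. Hence it has non-empty interior in $W^\perp$, and we can choose a unit vector $\zeta$ with
\begin{equation}\label{zeta}
\zeta\in W^\perp,\qquad v\cdot\zeta>0\text{ for }v\in V\setminus W,\qquad w\cdot\zeta\ne0\text{ for }w\in V^*.
\end{equation}

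\emph{Sufficiency.} It is enough to bound $\partial_w^s\partial^\alpha u$ for unit vectors $w\in W$ and $|\alpha|=k$. By \eqref{zeta}, a non-negative combination of $V$ that lies in $W$ involves only elements of $V\cap W$. Thus $W(V\cap W)=W$. Lemma \ref{lem_H1} and Theorem \ref{thm_uniform}, applied in the space $W$ with order $s$, give
\[
\norm{\partial_w^s\partial^\alpha u}_{L^1(y+W)}\le C\sum_{v\in V\cap W}\norm{\partial_v^s\partial^\alpha u}_{L^1(y+W)}\qquad\text{for }y\in W^\perp .
\]
We conclude by integrating in $y$.

\emph{Necessity.} Put $A:=(\partial_v^s\nabla^k)_{v\in V}$, and assume \eqref{dir}. Let $\xi_0\notin\R\zeta$. Inequality \eqref{mean} holds, in particular, for trigonometric polynomials with frequencies in the plane spanned by $\xi_0$ and $\zeta$. The restrictions of the symbols $A$ and $B$ to this plane belong to $\RL^r(\R^2)$. So Theorem \ref{thm_plane} applies to them.

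Consider the expansion \eqref{exp} of the restriction of $A$ at $\zeta$. By \eqref{zeta}, the directions in $V\cap W$ contribute only to the $d_j$, and all the $c_n$ lie in $i^ke^{i\pi s/2}\R^\ell$. In the second alternative, $H(\zeta)$ would be a multiple of some $Pc_n$, hence of a real vector, against \eqref{J}. Therefore $B=LA$ on this plane, with $L$ depending on $\xi_0$. On the line $\xi=\xi_0+t\zeta$, this reads
\begin{equation}\label{line}
g(\xi)+\sum_w\big[p_w(i\xi)-q_w(t)\big](iw\cdot\xi)^s=0\qquad\text{for all }t\in\R,
\end{equation}
where the $q_w$ are polynomials, and $q_w=0$ for $w\notin V$.

For $w\in W$, the factor $(iw\cdot\xi)^s$ is constant in $t$. For $w\in V^*$, it is analytic except at $t_w:=-w\cdot\xi_0/w\cdot\zeta$. We take $\xi_0$ outside finitely many hyperplanes, so that $t_w=t_{w'}$ only if $w'=\pm w$. Fix $w\in V^*$, and use $y=w\cdot\xi$ as a coordinate on the line. Denote by $Q_\pm(y)$ the brackets in \eqref{line} that belong to $\pm w$. Then $Q_+(y)(iy)^s+Q_-(y)(-iy)^s$ is analytic at $y=0$.

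A non-zero analytic function vanishes to integer order. Looking at $y>0$ and at $y<0$, we obtain
\[
e^{i\pi s/2}Q_++e^{-i\pi s/2}Q_-=0,\qquad e^{-i\pi s/2}Q_++e^{i\pi s/2}Q_-=0 .
\]
Since $\sin\pi s\ne0$, we have $Q_\pm=0$. In particular, $p_w(i\xi)$ vanishes on the line for $w\notin V\cup W$.

What remains of \eqref{line} says that $g(\xi_0+t\zeta)$ is a polynomial in $t$. For large $t$ it equals $t^rg(\zeta+\xi_0/t)$, a convergent series in the non-integer powers $t^{r-n}$. So this polynomial is zero. The allowed points $\xi_0$ are dense, and therefore $g=0$ and $p_w=0$ for $w\notin V\cup W$.
\end{proof}

\subsection{Isotropic and an-isotropic loss functions}

We call $A\in\RL^r(\R^N)$ \emph{isotropic} if, for every $R\in SO(N)$, there is $C$ with $\norm{A(u\circ R)}_1\le C\norm{Au}_1$ for all real $u\in C_c^\infty(\R^N)$. Equivalently, $A(R\,\cdot)\prec A$ for every $R\in SO(N)$.

\begin{theorem}\label{thm_iso}
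Let $N\ge2$. A non-zero $A\in\RL^r(\R^N)$ is isotropic if and only if one of the following holds.
\begin{enumerate}[1.]
\item The symbol $A$ satisfies \eqref{J}. In this case $\norm{Au}_1$ is equivalent to $\norm{|D|^ru}_\Ha$.
\item For every $R\in SO(N)$ there is a real matrix $L_R$ with $A(R\xi)=L_RA(\xi)$ for all $\xi$. In this case the symbol is real analytic on $\R^N\setminus\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case 1, the equivalence follows from Lemma \ref{lem_H1} and Proposition \ref{prop_U}, and it implies isotropy. In case 2, isotropy is clear. The symbol is analytic near some ray, hence near every ray.

Let $A$ be isotropic, and suppose that \eqref{J} fails at $\zeta$. Testing \eqref{mean} with one exponential gives $|A(R\xi)|\le C_R|A(\xi)|$, so $A$ has no zeros. Thus $A(\zeta)/\lambda$ is a real vector for some $\lambda\in\CC\setminus\{0\}$. For each $R$, the family $\Omega(\xi)=\CC\,(A(\xi),A(R\xi))$ is admissible on $O=\R^N\setminus\{0\}$. We apply Lemma \ref{lem_graph} to $z^+=(A(\zeta),A(R\zeta))/\lambda$ and $z^-=\overline{z^+}$, and find that $A(R\zeta)/\lambda$ is real. Since $R$ is arbitrary, $A/\lambda$ is real everywhere.

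Now fix $R$. Each vector $(A(\xi),A(R\xi))/\lambda$ is real, so it lies in $\Omega(\xi)\cap\Omega(-\xi)$. Let $E$ be the span of these vectors. Finitely many applications of Proposition \ref{prop_conc}, case (a), show that the constant family $E$ is admissible. Hence $|b|\le C_0|a|$ on $E$. So $E$ is contained in the graph of a real matrix $L_R$, which is case 2.
\end{proof}

We close by returning to the cube. For $u\in C_c^\infty(Q)$, integration by parts shows that the functional $TV^r$ of \cite{LLH}, with any underlying $\ell^p$-norm, is equivalent to $\sum_i\int_Q|\partial_{e_i}^s\nabla^ku|\,dx$. Let $x_0$ be the center of $Q$, and $U$ the ball of radius $1/4$ about $x_0$. For an orthogonal matrix $R$, put $u^R(x):=u(x_0+R(x-x_0))$.

\begin{corollary}\label{cor_cube}
Let $N\ge2$, and let $r>0$ be non-integer.
\begin{enumerate}[1.]
\item If the orthogonal matrix $R$ is not a permutation matrix, there are $u_n\in C_c^\infty(U)$ with
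\[
\norm{u_n}_{W^{k,1}(Q)}+TV^r(u_n)\to0\qquad\text{and}\qquad TV^r(u_n^R)\to+\infty .
\]
\item Let $v_0:=-(1,\dots,1)/\sqrt N$, and
\[
\mathcal L(u):=\norm u_{W^{k,1}(Q)}+TV^r(u)+\int_Q|\partial_{v_0}^s\nabla^ku|\,dx .
\]
There is $C$ such that $\mathcal L(u^R)\le C\mathcal L(u)$ for all $u\in C_c^\infty(U)$ and all orthogonal $R$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $V=\{e_1,\dots,e_N\}$, and note that $TV^r_V(\vp\circ R)=TV^r_{RV}(\vp)$. In Assertion 1 we have $RV\not\subset V$ and $W(V)=\{0\}$. By Theorem \ref{thm_dir}, there are $\vp_n\in C_c^\infty(\R^N)$ with $TV^r_V(\vp_n)<1/n$ and $TV^r_{RV}(\vp_n)>n$. Put $u_n(x):=\delta^{r-N}\vp_n((x-x_0)/\delta)$. As $\delta\to0$, its support shrinks to $x_0$ and its $W^{k,1}$ norm tends to zero. The integrals of $|\partial_{e_i}^s\nabla^ku_n|$ and $|\partial_{e_i}^s\nabla^ku_n^R|$ over $Q$ tend to those of $|\partial_{e_i}^s\nabla^k\vp_n|$ and $|\partial_{Re_i}^s\nabla^k\vp_n|$ over $\R^N$. It suffices to take $\delta=\delta_n$ small.

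For Assertion 2, let $\vp\in C_c^\infty(U)$ and $x\notin Q$. Integrating by parts in Definition \ref{def_TV} gives
\[
\partial_v^s\vp(x)=-\frac s{\Gamma(1-s)}\int_{1/4}^\infty\frac{\vp(x-tv)}{t^{1+s}}\,dt .
\]
Hence $\int_{\R^N\setminus Q}|\partial_v^s\nabla^ku|\,dx\le C\norm{\nabla^ku}_1$. So $\mathcal L(u)$ is equivalent to $\norm u_{W^{k,1}}+TV^r_{V\cup\{v_0\}}(u)$. Since $W(V\cup\{v_0\})=\R^N$, the assertion follows from Theorem \ref{thm_uniform}.
\end{proof}

\end{document}
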